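\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\ared}{\operatorname{ared}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\allowdisplaybreaks

\begin{document}
\title{Regularized Proximal Quasi-Newton Methods with Unsafeguarded Secant Updates for Nonconvex Composite Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
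\maketitle

\begin{abstract}
\small\noindent
In composite optimization, the sum of a smooth function and a convex nonsmooth function is minimized. The regularized proximal quasi-Newton method of Kanzow and Lechner is globally convergent for such problems if its Hessian approximations are bounded, and later work on related methods admits roughly linear growth. We show that the secant equation can replace every upper bound on these matrices, once the acceptance test and the treatment of large regularization parameters are changed. For a locally Lipschitz gradient, the resulting method has the following properties: (a) it is globally convergent with every positive semidefinite secant update, including BFGS and DFP with any memory, scaling and skipping rule, (b) the whole sequence converges if it accumulates at a point with the Kurdyka--\L ojasiewicz property, (c) if the gradient is globally Lipschitz, an $\varepsilon$-stationary point is found within $O(\varepsilon^{-2})$ updates, however large the matrices become. An $\ell_1$-regularized example with memory-one BFGS updates shows that (a) is false for the original method.
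\end{abstract}

{\small\noindent\textbf{\textit{AMS Subject Classifications---}} 49M15, 65K05, 90C26, 90C30, 90C53}

\section{Introduction}

The subject of this paper is the composite problem
\begin{equation}\label{eq:problem}
  \min_x\ \psi(x):=f(x)+\varphi(x)
\end{equation}
with a continuously differentiable function $f:\R^n\to\R$ and a proper, lower semicontinuous, convex function $\varphi:\R^n\to\R\cup\{+\infty\}$. Examples are sparse regression with a convex or nonconvex loss, and smooth minimization over a closed convex set.

Proximal quasi-Newton methods replace $f$ by a quadratic model whose Hessian $B_k$ is built from the differences
\[
  s^k:=x^{k+1}-x^k,\qquad y^k:=\nabla f(x^{k+1})-\nabla f(x^k),
\]
usually so that the \emph{secant equation} $B_{k+1}s^k=y^k$ holds. Kanzow and Lechner \cite{KL}, building on the smooth method of Kanzow and Steck \cite{KS}, use the matrix $B_k+\mu_kI$ and adapt $\mu_k$ by a ratio test. Their main result \cite[Theorems 4.5 and 4.6]{KL} concerns the proximal gradient residual $r$. If $\varphi$ is real-valued, $\psi$ is bounded from below and $\{B_k\}$ is bounded, then $\liminf_k\|r(x^k)\|=0$, and $r(x^k)\to0$ if $\nabla f$ is also uniformly continuous. The iterates converge under an error bound condition if $\nabla f$ is Lipschitz and the matrices are, in addition, uniformly positive definite \cite[Theorem 5.5]{KL}.

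\bigskip\noindent
The update formulas do not provide boundedness. For nonconvex $f$, the BFGS term $y^k(y^k)^T/(s^k)^Ty^k$ can be arbitrarily large after a single step, even if $\nabla f$ is Lipschitz. Nevertheless, vom Dahl, De Marchi and Kanzow \cite{DMK}, who extend the method to nonconvex $\varphi$ and prove convergence under the Kurdyka--\L ojasiewicz (KL) property, also work with bounded matrices. Diouane, Habiboullah and Orban \cite{DHO} admit unbounded matrices under a growth condition of the kind introduced by Powell \cite{Powell84},
\begin{equation}\label{eq:powell}
  \sum_{k=0}^\infty\frac1{M_k}=\infty,\qquad M_k:=1+\max_{j\le k}\|B_j\|.
\end{equation}
Their complexity bound is $O(\varepsilon^{-2/(1-p)})$ for growth of order $p<1$, and it is exponential for linear growth.

Other methods restrict the use of the matrices. Cautious updating \cite{LF} skips pairs with small curvature, and the methods in \cite{KL21,ZOM} switch to a first-order direction when the second-order direction fails a test. In this way Zeng, Ouyang and Milzarek \cite{ZOM} need no bound on $B_k$. Without such safeguards, BFGS and limited memory BFGS with Wolfe line searches can fail on smooth nonconvex problems \cite{Dai,Diao}.

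\bigskip\noindent
In this article we show that a regularization method can use the matrices as the update formula delivers them, with no separate first-order step. Our main result, Theorem~\ref{thm:main}, gives the conclusions of \cite[Theorems 4.5 and 4.6]{KL}, and stationarity of all accumulation points, for a modified method. The function $f$ need only be continuously differentiable, and $\varphi$ may be extended-valued. Boundedness of $\{B_k\}$ is replaced by a lower bound $B_k\succeq-MI$ together with
\[
  \liminf_{k\to\infty,\ s^k\ne0}\ \frac{(s^k)^TB_{k+1}s^k}{\|s^k\|^2}<\infty .
\]
Thus a single Rayleigh quotient is bounded from above, and only along a subsequence. This is the quotient that the secant equation prescribes. Consequently, for locally Lipschitz $\nabla f$, \emph{every} positive semidefinite secant update gives a globally convergent method. We are not aware of an earlier result of this kind, even for $\varphi=0$. We also treat H\"older continuous gradients, bound the complexity independently of $\|B_k\|$, and prove convergence of the iterates.

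The idea is as follows. A huge matrix may force a tiny step, but the acceptance test ensures that this step points in a good direction. By the secant equation, the next matrix has moderate curvature in that direction. The next subproblem can therefore continue along it, and the next step yields a substantial decrease. Some change of the method in \cite{KL} is unavoidable, as Example~\ref{ex:bfgs} shows.

Section~\ref{sec:prelims} collects properties of a stationarity measure, and Section~\ref{sec:method} states the method. The main theorem is proved in Section~\ref{sec:global}. Section~\ref{sec:rates} deals with complexity and with the KL property. Section~\ref{sec:limits} examines the original method and the role of our assumptions, and Section~\ref{sec:final} contains some closing comments.

Notation: $\|\cdot\|$ is the Euclidean norm or the spectral norm, $A\succeq B$ means that $A-B$ is positive semidefinite, $t_+:=\max\{t,0\}$, and $e_i$ is the $i$-th unit vector. All matrices $B_k$ are symmetric.

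\section{Preliminaries}\label{sec:prelims}

We use standard facts from convex analysis, see \cite{BC}. A point $x$ is \emph{stationary} if $0\in\partial\psi(x):=\nabla f(x)+\partial\varphi(x)$. Equivalently, the residual
\[
  r(x):=\prox_\varphi\big(x-\nabla f(x)\big)-x
\]
vanishes. Since $\prox_\varphi$ is nonexpansive, $r$ is continuous, and it is uniformly continuous on every set on which $\nabla f$ is. For $x\in\dom\varphi$ and $t>0$, let
\[
  \ell(x;v):=\nabla f(x)^Tv+\varphi(x+v)-\varphi(x),\qquad
  \Delta_t(x):=-\min_v\Big\{\ell(x;v)+\frac t2\|v\|^2\Big\}.
\]
For $t=1$, the minimizer is $r(x)$. We write
\[
  \Delta(x):=\Delta_1(x),\qquad R(x):=\sqrt{2\Delta(x)}.
\]
This measure is well known, see, e.g., \cite{KNS,ABO}. It is obtained from the same proximal step as $r(x)$, and $R(x)=\|r(x)\|=\|\nabla f(x)\|$ if $\varphi=0$.

\begin{lem}\label{lem:gap}
For $x\in\dom\varphi$, the following statements hold:
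\begin{itemize}
\item[(a)] $\|r(x)\|\le R(x)$, and $R(x)=0$ if and only if $x$ is stationary.
\item[(b)] $\Delta_t(x)$ is nonincreasing in $t$, and $t\Delta_t(x)$ is nondecreasing in $t$.
\item[(c)] $\Delta-\varphi$ is the restriction to $\dom\varphi$ of a continuous function on $\R^n$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The function $\ell(x;\cdot)+\frac12\|\cdot\|^2$ is $1$-strongly convex and vanishes at $0$, so $\Delta(x)\ge\frac12\|r(x)\|^2$. If $r(x)=0$, then $\Delta(x)=0$.

(b) The first claim is clear. For $t\le t'$ and $\beta:=t/t'$, convexity gives $\ell(x;\beta v)+\frac{t'}2\|\beta v\|^2\le\beta\big(\ell(x;v)+\frac t2\|v\|^2\big)$. Hence $\Delta_{t'}(x)\ge\beta\Delta_t(x)$.

(c) Completing the square yields
\[
  \Delta(x)-\varphi(x)=\tfrac12\|\nabla f(x)\|^2-\min_z\big\{\varphi(z)+\tfrac12\|z-x+\nabla f(x)\|^2\big\},
\]
and the Moreau envelope of $\varphi$ is finite and continuous.
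\end{proof}

\noindent
The next result compares these quantities at two points.

\begin{lem}\label{lem:shift}
Let $x,x^+\in\dom\varphi$ with $\psi(x^+)\le\psi(x)$. Put $s:=x^+-x$ and $\omega:=\max_{t\in[0,1]}\|\nabla f(x+ts)-\nabla f(x)\|$. Then, for all $z\in\dom\varphi$,
\begin{equation}\label{eq:shift}
  \big|\ell(x^+;z-x^+)-\ell(x;z-x)-\big(\psi(x)-\psi(x^+)\big)\big|\le\omega\big(\|z-x^+\|+\|s\|\big).
\end{equation}
Moreover, $R(x^+)\le R(x)+3(\omega+\|s\|)$.
\end{lem}

\begin{proof}
The expression inside the absolute value equals
\[
  \big(\nabla f(x^+)-\nabla f(x)\big)^T(z-x^+)+\big(f(x^+)-f(x)-\nabla f(x)^Ts\big),
\]
which proves \eqref{eq:shift}. Now let $r^+:=r(x^+)$ and $E:=\omega+\|s\|$. Using \eqref{eq:shift} with $z=x^++r^+$ and Lemma~\ref{lem:gap}(a), we obtain
\begin{align*}
  \Delta(x^+)&\le-\ell(x;r^++s)+\omega(\|r^+\|+\|s\|)-\tfrac12\|r^+\|^2\\
  &\le\Delta(x)+\tfrac12\|r^++s\|^2-\tfrac12\|r^+\|^2+\omega(\|r^+\|+\|s\|)\\
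  &\le\Delta(x)+ER(x^+)+\tfrac12E^2.
\end{align*}
Thus $(R(x^+)-E)^2\le R(x)^2+2E^2$, and so $R(x^+)\le R(x)+(1+\sqrt2)E$.
\end{proof}

\section{The Relaxed Regularized Proximal Quasi-Newton Method}\label{sec:method}

Fix a number $\bmu\ge1$, which may be very large. Given $x^k\in\dom\varphi$, $B_k$ and $\mu_k>0$, put $\alpha_k:=\min\{1,\bmu/\mu_k\}$ and consider the subproblem
\begin{equation}\label{eq:sub}
  \min_v\ m_k(v):=\ell(x^k;v)+\frac{\alpha_k}2v^T(B_k+\mu_kI)v .
\end{equation}
For a solution $v^k$, we define the trial step and the model decrease by
\[
  d^k:=\alpha_kv^k,\qquad w_k:=-m_k(v^k)\ge0 .
\]
If $\mu_k\le\bmu$, then $d^k$ is the trial step of \cite{KL}. If $\varphi=0$, this is true for every $\mu_k$, because $\alpha_k$ cancels. In general, the factor $\alpha_k$ makes a short step $d^k$ the initial part of a longer segment on which $\varphi$ has been taken into account. The predicted and actual reductions are those of \cite{KL},
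\[
  \pred_k:=-\ell(x^k;d^k)-\tfrac12(d^k)^TB_kd^k,\qquad \ared_k:=\psi(x^k)-\psi(x^k+d^k).
\]
Convexity gives $\ell(x^k;d^k)\le\alpha_k\ell(x^k;v^k)$, and therefore
\begin{equation}\label{eq:pred}
  \pred_k\ge\alpha_kw_k+\frac{\mu_k}2\|d^k\|^2 .
\end{equation}
We shall require $w_k$ to be a certain fraction of $\Delta(x^k)$. This fraction is determined by the nondecreasing function
\[
  \kappa(\mu):=\frac12-\frac1{4+(\ln(\mu/\bmu))_+}\in\Big[\frac14,\frac12\Big).
\]
A direction accepted at a very large $\mu$ then passes the test with a margin at a smaller $\mu$. The convergence proof rests on this margin.

\begin{alg}[Relaxed Regularized Proximal Quasi-Newton Method]\label{alg}
\leavevmode
\begin{itemize}
\item[(S.0)] Choose $x^0\in\dom\varphi$, $B_0$, $\bmu\ge1$, $\mu_0\in(0,\bmu]$, $p_{\min},c_1\in(0,\frac12)$ and $\sigma>1$. Set $k:=0$.
\item[(S.1)] If $r(x^k)=0$: STOP.
\item[(S.2)] If \eqref{eq:sub} has no solution, go to (S.4). Otherwise compute a solution $v^k$, and go to (S.4) unless
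\begin{align}
  \pred_k&>p_{\min}\|d^k\|R(x^k)\qquad\text{and}\label{eq:T1}\\
  \bmu w_k&\ge\kappa(\mu_k)\Delta(x^k).\label{eq:T2}
\end{align}
\item[(S.3)] If $\ared_k>c_1\pred_k$, set $x^{k+1}:=x^k+d^k$, choose $B_{k+1}$ and $\mu_{k+1}\in(0,\bmu]$, and go to (S.5).
\item[(S.4)] Set $x^{k+1}:=x^k$, $B_{k+1}:=B_k$ and $\mu_{k+1}:=\sigma\mu_k$.
\item[(S.5)] Increase $k$ by one and return to (S.1).
\end{itemize}
\end{alg}

\noindent
An iteration is \emph{unsuccessful} if it executes (S.4), and \emph{successful} otherwise. Let $\cS$ be the set of successful iterations. Since $\alpha_k/\bmu=1/\max\{\bmu,\mu_k\}$, the inequalities \eqref{eq:pred}--\eqref{eq:T2} give
\begin{align}
  \psi(x^k)-\psi(x^{k+1})&\ge c_1p_{\min}R(x^k)\|s^k\| &&\text{for all }k,\label{eq:D1}\\
  \psi(x^k)-\psi(x^{k+1})&\ge\frac{c_1\Delta(x^k)}{4\max\{\bmu,\mu_k\}} &&\text{for all }k\in\cS.\label{eq:D2}
\end{align}

Most ingredients of Algorithm~\ref{alg} come from earlier methods. Test \eqref{eq:T1} is the test of \cite{KL,KS} with $R$ in place of $\|r\|$. The free choice of a bounded $\mu_{k+1}$ after a success is taken from \cite{DMK}; one may use the rule of \cite{KL}, truncated at $\bmu$. Damped proximal steps are classical \cite{TY}, and scaling the quadratic term together with the step resembles the contracting-point methods of Doikov and Nesterov \cite{DN}. Test \eqref{eq:T2} is related to the Cauchy decrease conditions in \cite{ABO,DHO}, but its right-hand side does not involve $\|B_k\|$. Finally, the matrix in \eqref{eq:sub} is a multiple of $B_k+\mu_kI$, so it retains the compact limited memory structure exploited in \cite[Section 6]{KL}.

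\bigskip\noindent
From now on we assume that the algorithm does not stop, so $R(x^k)>0$ for all $k$. Whenever $d^k$ exists, we put
\[
  \omega_k:=\max_{t\in[0,1]}\|\nabla f(x^k+td^k)-\nabla f(x^k)\| .
\]

\begin{lem}\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(a)] If \eqref{eq:sub} is solvable and $\|B_k\|\le\max\{\bmu,\mu_k\}$, then \eqref{eq:T2} holds.
\item[(b)] Let $M\ge0$, $B_k\succeq-MI$ and $\mu_k\ge\hmu:=\max\{\bmu,2M\}$. Then \eqref{eq:sub} has a unique solution $v^k\ne0$, and
$\frac{\bmu}4\|v^k\|^2\le w_k\le R(x^k)^2$.
\item[(c)] In the situation of (b), iteration $k$ is successful if \eqref{eq:T2} holds and
\[
  \omega_k+\tfrac M2\|d^k\|\le\tfrac14\max\big\{R(x^k),\mu_k\|d^k\|\big\}.
\]
\item[(d)] The set $\cS$ is infinite.
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $\alpha_k(B_k+\mu_kI)\preceq2\bmu I$. Lemma~\ref{lem:gap}(b) gives $w_k\ge\Delta_{2\bmu}(x^k)\ge\Delta(x^k)/(2\bmu)$.

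(b) Here $\alpha_k\mu_k=\bmu$ and $\alpha_k(B_k+\mu_kI)\succeq\frac{\bmu}2I$. Thus $m_k$ is $\frac{\bmu}2$-strongly convex with $m_k(0)=0$. This gives existence, uniqueness and the lower bound on $w_k$. Since $x^k$ is not stationary, $v^k\neq0$. Moreover, $w_k\le\Delta_{1/2}(x^k)\le2\Delta(x^k)$.

(c) By \eqref{eq:pred}, the arithmetic-geometric mean inequality, \eqref{eq:T2} and $\kappa\ge\frac14$,
\[
  \pred_k\ge\|d^k\|\sqrt{2\bmu w_k}\ge\tfrac12\|d^k\|R(x^k)>0.
\]
Hence \eqref{eq:T1} holds. We also have $\pred_k\ge\frac{\mu_k}2\|d^k\|^2$, so
\begin{align*}
  \pred_k-\ared_k&=f(x^k+d^k)-f(x^k)-\nabla f(x^k)^Td^k-\tfrac12(d^k)^TB_kd^k\\
  &\le\big(\omega_k+\tfrac M2\|d^k\|\big)\|d^k\|\le\tfrac12\pred_k .
\end{align*}
The claim follows from $c_1<\frac12$.

(d) Otherwise $x^k$ and $B_k$ are eventually constant and $\mu_k\to\infty$. By (b), $d^k=\alpha_kv^k\to0$, and hence $\omega_k\to0$. Then (a) and (c) show that all large $k$ are successful, a contradiction.
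\end{proof}

\section{Global Convergence Theory}\label{sec:global}

This section proves global convergence of Algorithm~\ref{alg} under the following hypothesis.

\begin{ass}\label{ass}
There is $M>0$ such that $B_k\succeq-MI$ for all $k$ and at least one of the following conditions holds:
\begin{itemize}
\item[(a)] For infinitely many $k\in\cS$,
\begin{equation}\label{eq:curv}
  (s^k)^TB_{k+1}s^k\le M\|s^k\|^2 .
\end{equation}
\item[(b)] $\nabla f$ is locally Lipschitz and, for infinitely many $k\in\cS$,
\begin{equation}\label{eq:sec}
  (s^k)^TB_{k+1}s^k\le M\|s^k\|\big(\|s^k\|+\|y^k\|\big).
\end{equation}
\item[(c)] $\nabla f$ is locally H\"older continuous, $\varphi$ is Lipschitz on bounded subsets of its domain, and there is $\vartheta\in(0,1/\sigma)$ such that, for all $k\in\cS$,
\[
  (s^k)^TB_{k+1}s^k\le\vartheta\big((s^k)^TB_ks^k\big)_++M\|s^k\|\big(\|s^k\|+\|y^k\|\big).
\]
\end{itemize}
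\end{ass}

\noindent
Every bounded sequence $\{B_k\}$ satisfies (a), and the secant equation implies \eqref{eq:sec} with $M=1$. The condition on $\varphi$ in (c) holds if $\varphi$ is real-valued. The inequality in (c) is satisfied by secant updates. If $\sigma<5$, it is also satisfied by Powell's damped update \cite{Powell78}, for which $(s^k)^TB_{k+1}s^k=\max\{(s^k)^Ty^k,\frac15(s^k)^TB_ks^k\}$.

For $k\in\cS$, let $k'$ be the next successful iteration. Then $x^j=x^{k+1}$ and $B_j=B_{k+1}$ for $k<j\le k'$. Along these iterations, $\mu_j$ starts in $(0,\bmu]$ and is multiplied by $\sigma$ each time. For every $t\ge\bmu$, we therefore have the implication
\begin{equation}\label{eq:window}
  \text{every $j$ with $k<j\le k'$ and $\mu_j\in[t,\sigma t)$ is successful}\quad\Longrightarrow\quad\mu_{k'}<\sigma t .
\end{equation}

The first lemma is the central estimate. It shows that the fraction achieved in \eqref{eq:T2} is inherited by the subproblems at the next iterate, with a loss that depends on $B_{k+1}$ only through its curvature along $s^k$.

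\begin{lem}\label{lem:key}
Let $k\in\cS$ and $k<j\le k'$. Assume that $B_k,B_{k+1}\succeq-MI$ and $\mu_k,\mu_j\ge\hmu$. Define $W_k:=\sqrt{2\bmu w_k}$ and
\[
  b_k:=\frac{(s^k)^TB_ks^k}{\|s^k\|^2},\qquad
  \tilde b_k:=\frac{\big((s^k)^TB_{k+1}s^k\big)_+}{\|s^k\|^2},\qquad
  \varepsilon_k:=\frac{\ared_k}{w_k}+\frac{\omega_k+\|s^k\|}{W_k}.
\]
Then
\[
  \frac{\bmu w_j}{\Delta(x^j)}\ \ge\ \kappa(\mu_k)-5\varepsilon_k-\Big(\frac{\tilde b_k}{\mu_j}-\frac{b_k}{\mu_k}\Big)_+ .
\]
\end{lem}

\begin{proof}
Write $v:=v^k$ and $\gamma:=(\tilde b_k/\mu_j-b_k/\mu_k)_+$. We insert the unused part $u:=(1-\alpha_k)v$ of the previous solution into $m_j$. Since $x^j+u=x^k+v$ and $\|u\|+\|s^k\|=\|v\|$, estimate \eqref{eq:shift} gives
\[
  \ell(x^j;u)\le\ell(x^k;v)+\ared_k+\omega_k\|v\| .
\]
Both $u$ and $v$ are multiples of $s^k$, and $\alpha_j\mu_j=\alpha_k\mu_k=\bmu$. Hence
\[
  m_j(u)\le\ell(x^j;u)+\frac{\bmu}2\Big(1+\frac{\tilde b_k}{\mu_j}\Big)\|v\|^2,\qquad
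  m_k(v)=\ell(x^k;v)+\frac{\bmu}2\Big(1+\frac{b_k}{\mu_k}\Big)\|v\|^2 .
\]
It follows that
\[
  w_j\ge-m_j(u)\ge w_k-\ared_k-\omega_k\|v\|-\frac{\bmu\gamma}2\|v\|^2 .
\]
Lemma~\ref{lem:basic}(b) gives $\bmu\|v\|^2\le4w_k$, that is, $\|v\|\le2\sqrt2\,w_k/W_k$. As $w_j\ge0$, we obtain
\begin{equation}\label{eq:wj}
  w_j\ge w_k(1-3\varepsilon_k-2\gamma)_+ .
\end{equation}
Iteration $k$ satisfies \eqref{eq:T2}, which reads $W_k^2\ge\kappa(\mu_k)R(x^k)^2$. Lemma~\ref{lem:shift} therefore yields
\[
  R(x^j)\le R(x^k)+3\varepsilon_kW_k\le\frac{(1+3\varepsilon_k)W_k}{\sqrt{\kappa(\mu_k)}} .
\]
We combine this with \eqref{eq:wj} and $(1+3\varepsilon_k)^{-2}\ge1-6\varepsilon_k$ to get
\[
  \frac{\bmu w_j}{\Delta(x^j)}=\frac{2\bmu w_j}{R(x^j)^2}
  \ge\kappa(\mu_k)\frac{(1-3\varepsilon_k-2\gamma)_+}{(1+3\varepsilon_k)^2}
  \ge\kappa(\mu_k)(1-9\varepsilon_k-2\gamma).
\]
The claim follows from $\kappa(\mu_k)\le\frac12$.
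\end{proof}

\noindent
We use this estimate to show that the iterates cannot stall.

\begin{prop}\label{prop:nostall}
Let Assumption~\ref{ass} hold. If $\{x^k\}$ converges, then $\liminf_{k\to\infty}R(x^k)=0$.
\end{prop}

\begin{proof}
Suppose that $x^k\to\bar x$ and $R(x^k)\ge\delta>0$ for all $k$. By lower semicontinuity, the nonincreasing sequence $\{\psi(x^k)\}$ is bounded from below. Thus $\ared_k\to_\cS0$, and \eqref{eq:D2} implies
\begin{equation}\label{eq:muinf}
  \mu_k\to_\cS\infty .
\end{equation}
By \eqref{eq:T2}, $w_k\ge\delta^2/(8\bmu)$ for $k\in\cS$. Since $s^k\to0$ and $\omega_k\to_\cS0$, we get $\varepsilon_k\to_\cS0$.

The values $\varphi(x^k)=\psi(x^k)-f(x^k)$ are bounded, so $\{R(x^k)\}$ is bounded by Lemma~\ref{lem:gap}(c). By Lemma~\ref{lem:basic}(b), there is $C$ with $\|v^j\|\le C$ and $\|d^j\|\le C\bmu/\mu_j$ whenever $\mu_j\ge\hmu$. As $\nabla f$ is uniformly continuous on bounded sets, Lemma~\ref{lem:basic}(c) provides $\tilde\mu\ge\hmu$ such that
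\begin{equation}\label{eq:ratio}
  \text{every iteration $j$ with $\mu_j\ge\tilde\mu$ that satisfies \eqref{eq:T2} is successful.}
\end{equation}

First assume (a) or (b). Because the iterates converge, in both cases there are $M'>0$ and an infinite set $K\subset\cS$ with $\tilde b_k\le M'$ for $k\in K$. Choose $t\ge\tilde\mu$ so large that
\[
  \frac{M'}t<\frac1{4+\ln(\sigma t/\bmu)}=\frac12-\kappa(\sigma t).
\]
Let $k\in K$ be large, $k<j\le k'$ and $\mu_j\in[t,\sigma t)$. Lemma~\ref{lem:key} gives
\[
  \frac{\bmu w_j}{\Delta(x^j)}\ge\kappa(\mu_k)-5\varepsilon_k-\frac{M'}t-\frac M{\mu_k}.
\]
The right-hand side does not depend on $j$ and tends to $\frac12-M'/t>\kappa(\sigma t)$. For all large $k\in K$, every such $j$ therefore satisfies \eqref{eq:T2}, and it is successful by \eqref{eq:ratio}. Now \eqref{eq:window} gives $\mu_{k'}<\sigma t$ for infinitely many $k$, contrary to \eqref{eq:muinf}.

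Next assume (c), and let $\nu\in(0,1]$ be a H\"older exponent of $\nabla f$ near $\bar x$. For large $k\in\cS$, the Lipschitz property of $\varphi$ gives a constant $C'$ with
\[
  \frac{\delta^2}{8\bmu}\le w_k\le-\ell(x^k;v^k)\le C'\|v^k\| .
\]
Hence $\mu_k\|s^k\|=\bmu\|v^k\|$ lies between two positive constants. Consequently,
\[
  \ared_k=O(\mu_k^{-1}),\quad\omega_k=O(\mu_k^{-\nu}),\quad\varepsilon_k=O(\mu_k^{-\nu}),\quad
  \tilde b_k\le\vartheta(b_k)_++O(\mu_k^{1-\nu}).
\]
Put $t:=\vartheta\mu_k$, which exceeds $\tilde\mu$ for large $k$. Let $k<j\le k'$ and $\mu_j\in[t,\sigma t)$. Since $(b_k)_+-b_k\le M$, Lemma~\ref{lem:key} yields $\bmu w_j/\Delta(x^j)\ge\kappa(\mu_k)-O(\mu_k^{-\nu})$. On the other hand,
\[
  \kappa(\mu_k)-\kappa(\mu_j)\ge\kappa(\mu_k)-\kappa(\sigma\vartheta\mu_k)\ge\frac{\ln(1/(\sigma\vartheta))}{(4+\ln(\mu_k/\bmu))^2}.
\]
For large $k$, this margin exceeds the loss $O(\mu_k^{-\nu})$. So $j$ satisfies \eqref{eq:T2} and is successful. By \eqref{eq:window}, $\mu_{k'}<\sigma\vartheta\mu_k<\mu_k$ for all large $k\in\cS$, which again contradicts \eqref{eq:muinf}.
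\end{proof}

\noindent
The passage to arbitrary sequences follows the trust-region arguments used in \cite{KL,KS}. We state it separately because it is needed again in Section~\ref{sec:limits}.

\begin{lem}\label{lem:abstract}
Let $\{x^k\}\subset\dom\varphi$, $\pi_k\ge\|r(x^k)\|$ and $c>0$ satisfy $\psi(x^k)-\psi(x^{k+1})\ge c\pi_k\|s^k\|$ for all $k$. Assume that $\liminf_k\pi_k=0$ in case $\{x^k\}$ converges. Then:
\begin{itemize}
\item[(a)] Every accumulation point is the limit of a subsequence along which $\pi_k\to0$. In particular, it is stationary.
\item[(b)] If $\psi$ is bounded from below, then $\liminf_k\pi_k=0$.
\item[(c)] If, in addition, $\nabla f$ is uniformly continuous on a set containing $\{x^k\}$, then $r(x^k)\to0$.
\end{itemize}
\end{lem}

\begin{proof}
In each case $\psi(x^k)$ decreases to a finite limit $\psi_*$; in (a) this follows from lower semicontinuity.

(a) If the claim fails at an accumulation point $\bar x$, there are $\delta>0$ and $k_0$ such that $\pi_k\ge\delta$ whenever $k\ge k_0$ and $\|x^k-\bar x\|\le\delta$. For these $k$, we have $\|s^k\|\le(\psi(x^k)-\psi(x^{k+1}))/(c\delta)$. Choose $k_1\ge k_0$ with
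\[
  \|x^{k_1}-\bar x\|+\frac{\psi(x^{k_1})-\psi_*}{c\delta}\le\delta .
\]
By induction, $\|x^k-\bar x\|\le\delta$ for all $k\ge k_1$, and $\sum_k\|s^k\|<\infty$. Hence $\{x^k\}$ converges while $\pi_k\ge\delta$ for $k\ge k_1$, a contradiction. Stationarity follows from the continuity of $r$.

(b) If $\liminf_k\pi_k>0$, then $\sum_k\|s^k\|<\infty$, which gives the same contradiction.

(c) Suppose that $\|r(x^k)\|\ge2\delta>0$ on an infinite set $K$. By (b), each $k\in K$ has a first index $l(k)>k$ with $\|r(x^{l(k)})\|<\delta$. Then $\|x^{l(k)}-x^k\|\le(\psi(x^k)-\psi_*)/(c\delta)\to_K0$. This contradicts the uniform continuity of $r$ on the set of iterates.
\end{proof}

\noindent
We can now state the main result.

\begin{thm}\label{thm:main}
Let $\{x^k\}$ be generated by Algorithm~\ref{alg}, and let Assumption~\ref{ass} hold. Then:
\begin{itemize}
\item[(a)] Every accumulation point $\bar x$ of $\{x^k\}$ is stationary and satisfies $\psi(x^k)\to\psi(\bar x)$.
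\item[(b)] If $\psi$ is bounded from below, then $\liminf_k\|r(x^k)\|=\liminf_kR(x^k)=0$.
\item[(c)] If, in addition, $\nabla f$ is uniformly continuous on a set containing $\{x^k\}$, then $r(x^k)\to0$.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:gap}(a), \eqref{eq:D1} and Proposition~\ref{prop:nostall}, Lemma~\ref{lem:abstract} applies with $\pi_k=R(x^k)$. Only the convergence of the values remains to be shown. Along a subsequence, $x^k\to\bar x$ and $\Delta(x^k)\to0=\Delta(\bar x)$. Lemma~\ref{lem:gap}(c) gives $\varphi(x^k)\to\varphi(\bar x)$ along this subsequence, and $\{\psi(x^k)\}$ is monotone.
\end{proof}

\begin{cor}\label{cor:secant}
Let $\nabla f$ be locally Lipschitz, and let all $B_k$ be positive semidefinite. Assume that, for each $k\in\cS$, either $B_{k+1}s^k=y^k$ or $B_{k+1}=B_k$. Then all conclusions of Theorem~\ref{thm:main} hold.
\end{cor}

\begin{proof}
If the secant equation holds for infinitely many $k\in\cS$, then Assumption~\ref{ass}(b) is satisfied. Otherwise $\{B_k\}$ is eventually constant, and Assumption~\ref{ass}(a) is satisfied.
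\end{proof}

\noindent
The corollary covers BFGS, DFP and every other positive definite member of the Broyden class, with full or limited memory and arbitrary positive scaling. An update has to be skipped only if $(s^k)^Ty^k\le0$, in which case no positive definite secant matrix exists.

One may also keep $\|r(x^k)\|$ in \eqref{eq:T1}. The same proof, with $\pi_k=\|r(x^k)\|$, still gives stationarity of accumulation points and both statements on $r$. By Lemma~\ref{lem:basic}(a), this variant with the parameter rule of \cite{KL} produces the same iterates as the original method for as long as $\mu_k\le\bmu$ and $\|B_k\|\le\bmu$.

\section{Complexity and Convergence Using the KL Property}\label{sec:rates}

We first quantify Proposition~\ref{prop:nostall}. Given $L,M>0$, put $N:=\max\{L+1,M,\bmu\}$ and fix $\mu_*\ge\bmu$ with
\begin{equation}\label{eq:mustar}
  \mu_*\ge20N\big(5+\ln(\sigma\mu_*/\bmu)\big)^2 .
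\end{equation}
One can take $\mu_*=C_\sigma N(1+\ln(N/\bmu))^2$, where $C_\sigma$ depends only on $\sigma$.

\begin{lem}\label{lem:twostep}
Assume that $B_j\succeq-MI$ for all $j$, and that $\omega_j\le L\|d^j\|$ whenever $\mu_j\ge\hmu$. If $k\in\cS$ satisfies \eqref{eq:curv}, then
\[
  \ared_k+\ared_{k'}\ge\frac{c_1}{12\sigma\mu_*}\min\big\{\Delta(x^k),\Delta(x^{k+1})\big\}.
\]
\end{lem}

\begin{proof}
Let $A:=\ln(\sigma\mu_*/\bmu)$ and $\delta:=(5+A)^{-2}$. Then $\delta\ge20N/\mu_*$ and $\mu_*\ge500N\ge\hmu$. If $\mu_k\le3\sigma\mu_*$, the claim follows from \eqref{eq:D2}. If $\ared_k\ge\delta w_k/10$, then \eqref{eq:T2} gives $\ared_k\ge\delta\Delta(x^k)/(40\bmu)\ge\Delta(x^k)/(2\mu_*)$, which also suffices.

Assume that neither case occurs. Let $k<j\le k'$ and $\mu_j\in[\mu_*,\sigma\mu_*)$. Lemma~\ref{lem:basic}(b) gives $\|s^k\|\le\sqrt2\,W_k/\mu_k$, so $\varepsilon_k\le\delta/10+\sqrt2N/\mu_*$. By Lemma~\ref{lem:key},
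\[
  \frac{\bmu w_j}{\Delta(x^j)}\ge\kappa(\mu_k)-\frac\delta2-\frac{(5\sqrt2+2)N}{\mu_*}\ge\kappa(\mu_k)-\delta .
\]
Since $\kappa(\mu_k)-\kappa(\mu_j)\ge\frac1{4+A}-\frac1{5+A}\ge\delta$, iteration $j$ satisfies \eqref{eq:T2}. It is successful by Lemma~\ref{lem:basic}(c), because $L+M/2\le\mu_j/4$. Hence $\mu_{k'}<\sigma\mu_*$ by \eqref{eq:window}, and \eqref{eq:D2} at $k'$ proves the claim.
\end{proof}

\begin{thm}\label{thm:complexity}
Let $\psi$ be bounded from below, let $\nabla f$ be $L$-Lipschitz on $\dom\varphi$, and let $B_k\succeq-MI$ for all $k$. For $\varepsilon>0$, the number of $k\in\cS$ that satisfy \eqref{eq:curv} and $\min\{R(x^k),R(x^{k+1})\}>\varepsilon$ is at most
\[
  T_\varepsilon:=\frac{48\sigma\mu_*\big(\psi(x^0)-\inf\psi\big)}{c_1\varepsilon^2}.
\]
In particular, if \eqref{eq:curv} holds for all $k\in\cS$, an iterate with $\|r(x^k)\|\le R(x^k)\le\varepsilon$ is reached after at most $T_\varepsilon+1$ successful iterations.
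\end{thm}

\begin{proof}
Lemma~\ref{lem:twostep} applies because $x^j$ and $x^j+d^j$ lie in the convex set $\dom\varphi$. Each of the indices in question satisfies $\ared_k+\ared_{k'}\ge c_1\varepsilon^2/(24\sigma\mu_*)$. In the sum of these inequalities, every successful iteration occurs at most twice.
\end{proof}

\noindent
A secant update satisfies \eqref{eq:curv} with $M=L$. If $(s^k)^Ty^k\le0$, one can retain \eqref{eq:curv}, with $M=\max\{L,1\}$, by adding a multiple of $s^k$ to $y^k$ so that the product becomes $\|s^k\|^2$. Only successful iterations need a new gradient. The gradient complexity is then of order $\varepsilon^{-2}$, which is the best dimension-free order already for $\varphi=0$ \cite{CDHS}. The number of subproblems does depend on $\|B_k\|$, but only logarithmically: by Lemma~\ref{lem:basic}, an iteration is successful once $\mu_k\ge\max\{\bmu,\|B_k\|,4L+2M\}$.

\bigskip\noindent
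We turn to the convergence of the iterates. The function $\psi$ has the \emph{KL property} at $\bar x$ if there are $\rho,\eta>0$ and a continuous concave function $\chi:[0,\eta)\to[0,\infty)$, with $\chi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that
\begin{equation}\label{eq:KL}
  \chi'\big(\psi(z)-\psi(\bar x)\big)\dist\big(0,\partial\psi(z)\big)\ge1
\end{equation}
whenever $\|z-\bar x\|\le\rho$ and $0<\psi(z)-\psi(\bar x)<\eta$. The property has \emph{exponent} $\theta\in[0,1)$ if $\chi(t)$ is a multiple of $t^{1-\theta}$. The following proof transfers \eqref{eq:KL} to $R$. It then uses the length estimate of Absil, Mahony and Andrews \cite{AMA} and a rate argument in the manner of Attouch and Bolte \cite{AB}.

\begin{thm}\label{thm:KL}
Let $\nabla f$ be locally Lipschitz, let Assumption~\ref{ass} hold, and let $\psi$ have the KL property at an accumulation point $\bar x$ of $\{x^k\}$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to the stationary point $\bar x$.

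Assume further that the exponent is $\theta$ and that \eqref{eq:sec} holds for all $k\in\cS$. Let $x^{(i)}$ be the iterate after $i$ successful iterations. Then $x^{(i)}\to\bar x$ R-linearly if $\theta\le\frac12$, and $\|x^{(i)}-\bar x\|=O\big(i^{-(1-\theta)/(2\theta-1)}\big)$ if $\theta>\frac12$.
\end{thm}

\begin{proof}
Let $L$ be a Lipschitz constant of $\nabla f$ on the closed ball of radius $\rho$ around $\bar x$. Consider $x$ with $\|x-\bar x\|\le\rho/2$ and $0<h:=\psi(x)-\psi(\bar x)<\min\{\eta/2,\rho^2/4\}$. We claim that
\begin{equation}\label{eq:RKL}
  \lambda(h)R(x)\ge1,\qquad\text{where }\lambda(h):=\sqrt{(L+2)/h}+(L+1)\chi'(h/2).
\end{equation}
This is clear if $(L+2)R(x)^2\ge h$. Otherwise $z:=x+r(x)$ satisfies $\|z-\bar x\|\le\rho$ and
\[
  |\psi(z)-\psi(x)|\le\Delta(x)+\tfrac{1+L}2\|r(x)\|^2\le\tfrac{L+2}2R(x)^2\le\tfrac h2 .
\]
Moreover, $-\nabla f(x)-r(x)\in\partial\varphi(z)$, so $\dist(0,\partial\psi(z))\le(L+1)R(x)$. Since $\chi'$ is nonincreasing, \eqref{eq:KL} at $z$ proves \eqref{eq:RKL}.

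By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:basic}(d), $\bar x$ is stationary, and $h_k:=\psi(x^k)-\psi(\bar x)$ is positive and tends to $0$. The function $\lambda$ is nonincreasing and integrable near $0$. Put $\Lambda(h):=(c_1p_{\min})^{-1}\int_0^h\lambda(t)\,dt$. For large $k$ with $\|x^k-\bar x\|\le\rho/2$, inequalities \eqref{eq:D1} and \eqref{eq:RKL} give
\[
  \|s^k\|\le\frac{\lambda(h_k)(h_k-h_{k+1})}{c_1p_{\min}}\le\Lambda(h_k)-\Lambda(h_{k+1}).
\]
Choose a large $k_1$ with $\|x^{k_1}-\bar x\|+\Lambda(h_{k_1})\le\rho/2$. By induction, the last estimate holds for all $k\ge k_1$. Thus the sequence has finite length, it converges to $\bar x$, and $\|x^k-\bar x\|\le\Lambda(h_k)$ for $k\ge k_1$.

For the rates, let $\beta:=\max\{\theta,\frac12\}$. There are $c,C>0$ with $R(x^k)\ge ch_k^\beta$ and $\|x^k-\bar x\|\le Ch_k^{1-\beta}$ for large $k$. By Lemmas~\ref{lem:gap}(c) and \ref{lem:basic}(b), the iterates and the trial points with $\mu_j\ge\hmu$ lie in a bounded set. After enlarging $L$ and $M$, Lemma~\ref{lem:twostep} therefore applies to every $k\in\cS$. Hence $H_i:=\psi(x^{(2i)})-\psi(\bar x)$ satisfies
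\[
  H_i-H_{i+1}\ge c'H_{i+1}^{2\beta}
\]
for some $c'>0$ and all large $i$. For $\beta=\frac12$, this is linear convergence. Otherwise put $q:=2\beta-1$. If $H_{i+1}\ge H_i/2$, then $H_{i+1}^{-q}-H_i^{-q}\ge qH_i^{-q-1}(H_i-H_{i+1})\ge qc'2^{-q-1}$. If not, then $H_{i+1}^{-q}-H_i^{-q}\ge(2^q-1)H_0^{-q}$. So $H_i=O(i^{-1/q})$. Both rates now follow from $\|x^k-\bar x\|\le Ch_k^{1-\beta}$ and the monotonicity of $\{h_k\}$.
\end{proof}

\noindent
The error bound and separation conditions in \cite[Assumption 5.4]{KL} imply the KL property with exponent $\frac12$, see \cite{LP}. For runs with an accumulation point, Theorem~\ref{thm:KL} thus gives the conclusion of \cite[Theorem 5.5]{KL} without boundedness or uniform positive definiteness of $\{B_k\}$.

\section{Comparison with the Original Method}\label{sec:limits}

By the \emph{original method} we mean \cite[Algorithm 3.1]{KL}. It uses $\alpha_k=1$, has $\|r(x^k)\|$ in place of $R(x^k)$ in \eqref{eq:T1}, omits \eqref{eq:T2}, and may change $B_k$ in every iteration. With parameters $0<\sigma_1<1<\sigma_2$ and $c_2\in(c_1,1)$, it multiplies $\mu_k$ by $\sigma_2$ after an unsuccessful iteration. After a successful one, it multiplies $\mu_k$ by $\sigma_1$ if $\ared_k>c_2\pred_k$, and keeps it otherwise.

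\subsection{A Growth Condition for the Original Method}

We first record what can be shown without changing the method. The counting argument is Powell's \cite{Powell84}; see \cite{DHO} for a $\liminf$ result on a related method.

\begin{prop}\label{prop:powell}
Let $\{x^k\}$ be an infinite sequence generated by the original method for problem \eqref{eq:problem}, and let \eqref{eq:powell} hold. Then statements (a)--(c) of Lemma~\ref{lem:abstract} hold with $\pi_k=\|r(x^k)\|$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:abstract}, we only have to exclude that $\{x^k\}$ converges with $\liminf_k\|r(x^k)\|>0$. In that case, $R(x^k)$ lies between two positive constants for large $k$. If $\mu_k\ge4M_k$, the subproblem is solvable, and the arguments of Lemma~\ref{lem:basic} give
\[
  \frac{\mu_k}4\|d^k\|^2\le w_k\le\Delta(x^k),\qquad w_k\ge\frac{\Delta(x^k)}{2\mu_k},\qquad
  \pred_k\ge\frac{\|d^k\|R(x^k)}{\sqrt2},
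\]
as well as $\pred_k-\ared_k\le\big(\sqrt2\,\omega_k/R(x^k)+\frac14\big)\pred_k$. Here $d^k$ and $\omega_k$ are uniformly small when $\mu_k$ is large. Hence a late iteration is successful whenever $\mu_k/M_k$ exceeds a fixed constant. By induction, $\mu_k\le CM_k$ for all $k$ and some $C>0$. For $k\in\cS$, Lemma~\ref{lem:gap}(b) gives $\ared_k\ge c_1w_k\ge c_1\Delta(x^k)/(\mu_k+M_k)$. Therefore $\sum_{k\in\cS}1/M_k<\infty$.

Let $n_k$ be the number of successful iterations before iteration $k$. Choose an integer $q\ge2$ with $\gamma:=\sigma_1^{1/q}\sigma_2^{1-1/q}>1$. If $n_k\le k/q$, then $CM_k\ge\mu_k\ge\mu_0\gamma^k$. Otherwise the $(\lfloor k/q\rfloor+1)$-th successful iteration $j$ precedes $k$, so $M_k\ge M_j$. Each $j$ arises from at most $q$ indices $k$. Thus
\[
  \sum_k\frac1{M_k}\le\frac C{\mu_0}\sum_k\gamma^{-k}+q\sum_{j\in\cS}\frac1{M_j}<\infty,
\]
contrary to \eqref{eq:powell}.
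\end{proof}

\subsection{Two Counterexamples}

For the original method, the secant equation cannot replace \eqref{eq:powell}.

\begin{ex}\label{ex:bfgs}
Let $n=4$ and $\varphi=\|\cdot\|_1$, and fix any parameters of the original method. We construct $f\in C^\infty(\R^4)$ with Lipschitz gradient and coercive $\psi$, together with $x^0$ and a positive definite $B_0$, such that the original method with memory-one BFGS updates converges to a nonstationary point.

Put $\mu_k:=\sigma_1^k\mu_0$. Let $a>0$ be small; all terms $O(a)$ below are uniform in $k$. Write $[k]\in\{1,2,3\}$ for the residue of $k$ modulo $3$, and prescribe
\[
  a_k:=4^{-k}a,\qquad x^k:=a_ke_{[k]}+e_4,\qquad s^k=a_k\big(\tfrac14e_{[k+1]}-e_{[k]}\big).
\]
Set $P_0:=I$ and $t_0:=0$. For $k\ge1$, set $P_k:=I-s^{k-1}(s^{k-1})^T/\|s^{k-1}\|^2$ and $t_k:=(a_k)^k$. With $u^k:=(P_k+\mu_kI)s^k$ and $g^{-1}:=0$, define $z^k,g^k\in\R^4$ recursively by
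\begin{gather*}
  z^k_i:=-\frac{1+g^{k-1}_i+u^k_i}{1+t_k}\quad\text{for }i\in\{[k+1],4\},\qquad z^k_{[k]}:=-\frac12,\\
  z^k_{[k-1]}:=-\frac18-\frac{t_k}{16}\big(2+z^k_{[k+1]}\big),\qquad g^k:=g^{k-1}+t_kz^k .
\end{gather*}
We have $u^k=O(a)$ and $\sum_kt_k\le a/3$. Induction gives $\|z^k\|_\infty\le2$ and $\|g^k\|_\infty\le a$. Hence $z^k_{[k+1]}=-1+O(a)$, and
\[
  (z^k)^Ts^k=\tfrac{a_k}4\big(2+z^k_{[k+1]}\big)=\big(\tfrac14+O(a)\big)a_k,\qquad
  (z^k)^Ts^{k-1}=t_k(z^k)^Ts^k\quad(k\ge1).
\]

The limit $\bar g:=\lim_kg^k$ satisfies $\|g^k-\bar g\|=O(a_k^{k+1})$. Take a smooth function $\zeta$ that equals $1$ near $0$ and is supported in the ball of radius $\frac14$ around $0$. Define
\[
  f(x):=\bar g^Tx+\sum_{k=0}^\infty\zeta\Big(\frac{x-x^k}{a_k}\Big)(g^k-\bar g)^T(x-x^k).
\]
The summands have disjoint supports, since $\|x^k-x^l\|\ge\frac34a_k$ for $l>k$. For fixed $m$, their derivatives of order $m$ are $O(a_k^{k+2-m})$. The series is therefore a smooth function with compact support. So $\nabla f$ is Lipschitz, $\psi$ is coercive, $f(x^k)=\bar g^Tx^k$ and $\nabla f(x^k)=g^k$.

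Now put $B_k:=P_k+z^k(z^k)^T/(z^k)^Ts^k$. For $k\ge1$, we have $y^{k-1}=t_kz^k$ and $(s^{k-1})^Ty^{k-1}=t_k^2(z^k)^Ts^k>0$. Thus
\[
  B_k=I-\frac{s^{k-1}(s^{k-1})^T}{\|s^{k-1}\|^2}+\frac{y^{k-1}(y^{k-1})^T}{(s^{k-1})^Ty^{k-1}}
\]
is the BFGS update of the identity, and all $B_k$ are positive definite.

It remains to check that the method generates $\{x^k\}$. The vector
\[
  -g^k-(B_k+\mu_kI)s^k=-g^k-u^k-z^k
\]
has the entry $1$ in positions $[k+1]$ and $4$. Its other two entries are $\frac12+O(a)$ and $\frac18+O(a)$. It therefore belongs to $\partial\varphi(x^{k+1})$, so $d^k=s^k$ is the unique solution of the subproblem. Moreover,
\begin{gather*}
  \ared_k=\big(\tfrac34+O(a)\big)a_k,\qquad\pred_k=\big(\tfrac58+O(a)\big)a_k,\\
  \|d^k\|=\tfrac{\sqrt{17}}4a_k,\qquad\|r(x^k)\|=1+O(a).
\end{gather*}
Since $p_{\min}<\frac12$ and $\sqrt{17}<5$, every iteration is successful with $\ared_k>\pred_k$, provided $a$ is small. In particular, $\mu_{k+1}=\sigma_1\mu_k$. The iterates converge to $e_4$, which is not stationary because $\nabla f(e_4)=\bar g$ and $1+\bar g_4\ne0$.

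The construction works for any prescribed bounded sequence $\{\mu_k\}$, so it also applies to \cite[Algorithm 1]{DMK}. The cautious skipping rule in the implementation of \cite{KL} would reject these updates for large $k$. By Corollary~\ref{cor:secant}, Algorithm~\ref{alg} needs no such rule.\hfill$\Diamond$
\end{ex}

\noindent
The second example shows that neither the upper curvature condition nor the lower bound can be deleted from Assumption~\ref{ass}. In particular, Algorithm~\ref{alg} does not achieve convergence by discarding large matrices.

\begin{ex}
Let $f(x)=\frac12\|x\|^2$ on $\R^2$, $\varphi=0$ and $x^0=e_1$. After $i$ successful iterations of Algorithm~\ref{alg}, use the matrix
\[
  \text{(a)}\ \ 2^{i+1}I\qquad\text{or}\qquad\text{(b)}\ \ \operatorname{diag}(1,-2^{i+1}).
\]
In case (b), the subproblem is solvable only if $\mu_k\ge2^{i+1}$, and we take its solution on the first coordinate axis. In both cases, the next successful step multiplies the iterate by a factor in $[1-2^{-i-1},1)$. The iterates therefore converge to a nonzero, and hence nonstationary, point. The matrices in (a) are positive definite, and those in (b) satisfy the secant equation.\hfill$\Diamond$
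\end{ex}

\section{Final Remarks}\label{sec:final}

We have shown that a regularized proximal quasi-Newton method needs an upper curvature bound only along the previous step, and only infinitely often. For locally Lipschitz gradients, the secant equation supplies this bound. Global convergence, the complexity $O(\varepsilon^{-2})$ and convergence under the KL property then follow without any analysis of the update formula.

The results have some limits. Apart from Proposition~\ref{prop:powell}, they concern a modified method. Convexity of $\varphi$ is essential for the relaxed step, so the nonconvex regularizers of \cite{DMK,DHO} are not covered. Indefinite updates such as SR1 are covered only if their eigenvalues are bounded from below. For gradients that are continuous but not H\"older continuous, we need \eqref{eq:curv} rather than the secant equation alone. Local superlinear convergence and numerical performance have not been studied here.

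\begin{thebibliography}{99}
\small
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp. 531--547.
\bibitem{ABO} A. Y. Aravkin, R. Baraldi, and D. Orban, \emph{A proximal quasi-Newton trust-region method for nonsmooth regularized optimization}, SIAM J. Optim., 32 (2022), pp. 900--929.
\bibitem{AB} H. Attouch and J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program., 116 (2009), pp. 5--16.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020), pp. 71--120.
\bibitem{Dai} Y.-H. Dai, \emph{Convergence properties of the BFGS algorithm}, SIAM J. Optim., 13 (2002), pp. 693--701.
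\bibitem{Diao} R. Diao, \emph{Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants}, arXiv:2609.09686, 2026.
\bibitem{DHO} Y. Diouane, M. L. Habiboullah, and D. Orban, \emph{A proximal modified quasi-Newton method for nonsmooth regularized optimization}, arXiv:2409.19428, 2024.
\bibitem{DN} N. Doikov and Y. Nesterov, \emph{Affine-invariant contracting-point methods for convex optimization}, Math. Program., 198 (2023), pp. 115--137.
\bibitem{KL21} C. Kanzow and T. Lechner, \emph{Globalized inexact proximal Newton-type methods for nonconvex composite functions}, Comput. Optim. Appl., 78 (2021), pp. 377--410.
\bibitem{KL} C. Kanzow and T. Lechner, \emph{Efficient regularized proximal quasi-Newton methods for large-scale nonconvex composite optimization problems}, arXiv:2210.07644, 2022.
\bibitem{KS} C. Kanzow and D. Steck, \emph{Regularization of limited memory quasi-Newton methods for large-scale nonconvex minimization}, Math. Program. Comput., 15 (2023), pp. 417--444.
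\bibitem{KNS} H. Karimi, J. Nutini, and M. Schmidt, \emph{Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition}, in Proc. ECML PKDD, Springer, 2016, pp. 795--811.
\bibitem{LF} D.-H. Li and M. Fukushima, \emph{On the global convergence of the BFGS method for nonconvex unconstrained optimization problems}, SIAM J. Optim., 11 (2001), pp. 1054--1064.
\bibitem{LP} G. Li and T. K. Pong, \emph{Calculus of the exponent of Kurdyka--\L ojasiewicz inequality and its applications to linear convergence of first-order methods}, Found. Comput. Math., 18 (2018), pp. 1199--1232.
\bibitem{Powell78} M. J. D. Powell, \emph{A fast algorithm for nonlinearly constrained optimization calculations}, in Numerical Analysis, Lecture Notes in Math. 630, Springer, 1978, pp. 144--157.
\bibitem{Powell84} M. J. D. Powell, \emph{On the global convergence of trust region algorithms for unconstrained minimization}, Math. Program., 29 (1984), pp. 297--303.
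\bibitem{TY} P. Tseng and S. Yun, \emph{A coordinate gradient descent method for nonsmooth separable minimization}, Math. Program., 117 (2009), pp. 387--423.
\bibitem{DMK} S. vom Dahl, A. De Marchi, and C. Kanzow, \emph{Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization}, arXiv:2605.11627, 2026.
\bibitem{ZOM} H. Zeng, W. Ouyang, and A. Milzarek, \emph{A linesearch-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization}, arXiv:2602.13000, 2026.
\end{thebibliography}

\end{document}
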